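# Few Equilibria Imply Few Broadcasts in Constrained Deterministic Mean Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator broadcasts a signal in $\mathbb R^n$ to a large population, observes only the average optimal response, and seeks a signal that this average reproduces. The usual guarantees for this task rely on contractivity, monotonicity or a potential. We show that a bound on the number of equilibria is enough. Suppose that the responses are $L$-Lipschitz and lie in the unit ball, that the coordinator knows which agent types may occur, and that no mixture of these types has more than $m$ well separated equilibria of accuracy $\eta\le\varepsilon/2$. Then $O(mn^2\log(L/\eta))$ broadcasts yield accuracy $\varepsilon$, whatever the population size. For $n\ge4$, $\eta=\varepsilon^2$ and small $\varepsilon$, we prove a matching lower bound for deterministic coordinators. For any known family of smooth, strongly convex costs with conditioning $\kappa$, we deduce an alternative: either some constrained population has two locally stable equilibria, or $O(n^2\log(\kappa/\varepsilon))$ broadcasts suffice for all convex constraints in the unit ball. This covers games whose unique equilibrium is missed by the Krasnoselskij and Mann iterations from almost every initial condition. All bounds concern communication rounds, not the coordinator's computation.

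## I. Introduction

Large populations of self-interested agents, such as fleets of electric vehicles [4], are often coordinated through one common signal. Mean field (MF) games [2], [3] explain why this can work: each agent reacts to an aggregate on which it has little influence.

Grammatico, Parise, Colombino and Lygeros [1] studied the resulting control problem for agents with private convex constraints. They reduced it to finding a fixed point of the *aggregation mapping*, which sends a broadcast signal to the average response. For a common quadratic cost, they gave conditions, independent of the constraints, under which classical fixed point iterations converge. They proposed heterogeneous and general convex costs as open directions.

Later work treats broader classes of games through monotone operators [5], [6]. Efficient schemes based on aggregate demand are known for markets with a convex potential [7] or with gross substitutes [8]. Without structure, finding a fixed point takes exponentially many evaluations, even if all solutions lie at the end of a single hidden path [9], [10]. Uniqueness of the equilibrium therefore seems to be of no help.

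We show that for populations it does help. Two populations can be merged, so the possible aggregation mappings form a convex set. If every broadcast can receive an uninformative answer, then the populations that give these answers can be merged into one with an additional equilibrium. Hence MF control can need many rounds only if some population has many approximate equilibria.

Our contributions are as follows.

- For bounded Lipschitz responses from a known set of types, we bound the number of broadcasts linearly in the number of separated approximate equilibria that a mixture of these types can have.
- We show that, for deterministic coordinators at high accuracy and $n\ge4$, the bound is optimal up to an absolute constant, jointly in multiplicity, dimension and accuracy.
- For heterogeneous, smooth, strongly convex costs, we show that uniqueness of the exact equilibrium for all populations and all convex constraints implies a logarithmic number of broadcasts.
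- We apply the results to networks without positive feedback, to herding in unknown directions, and to semialgebraic populations.

Section II gives a motivating example, and Section III states the problem. Section IV presents the main results and compares them with earlier work. Section V contains applications, and Section VI concludes. The proofs are in the Appendix.

### Notation

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb B^n$ is the closed unit ball. We write $\operatorname{conv}\mathcal T$ for the set of finite convex combinations of elements of $\mathcal T$. A set is *$\rho$-separated* if its distinct points are more than $\rho$ apart. A point $z$ is a *$\xi$-fixed point* of $f$ if $\|f(z)-z\|\le\xi$. Constraint sets are nonempty, and $\varepsilon\in(0,1/2]$ throughout.

## II. Cyclic production planning as motivating example

Consider three goods, indexed modulo 3, and three kinds of firms. A firm of kind $j$ specializes in good $j$, and its marginal cost grows with the average output of good $j-1$:

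$$
J_j(x,z)=\tfrac12x_j^2+\tfrac{10^6}{2}\sum_{l\ne j}x_l^2+9z_{j-1}x_j. \tag{1}
$$

Given a signal $z\in\mathbb R^3$, each firm minimizes its cost over a private compact convex set. Let $\mathcal A(z)$ be a weighted average of the minimizers. The Krasnoselskij and Mann iterations used in [1] have the form

$$
z_{(k+1)}=(1-\alpha_k)z_{(k)}+\alpha_k\mathcal A(z_{(k)}),\qquad \alpha_k\in(0,1). \tag{2}
$$

**Proposition 1 (Uniqueness without stability).** For every population with costs of the form (1) and compact convex constraints, $\mathcal A$ has exactly one fixed point. There is such a population for which, for any given sequence $(\alpha_k)$, the iteration (2) converges to this point only from a set of initial conditions of measure zero. □

Cyclic instability of this kind goes back to Scarf [11]. We will see that the first statement of Proposition 1 alone guarantees a fast feedback law.

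## III. Deterministic mean field control problem with private types

### A. Constrained mean field game

Agent $i\in\{1,\dots,N\}$ has a compact convex constraint set $\mathcal X^i\subset\mathbb R^n$, a cost $J^i(x,z)$ and a weight $w_i>0$, with $\sum_iw_i=1$. In the game it pays $J^i(x^i,\sum_jw_jx^j)$. As in [1], its optimal response, assumed unique, and the aggregation mapping are

$$
x^{i\star}(z):=\arg\min_{x\in\mathcal X^i}J^i(x,z),\qquad \mathcal A(z):=\sum_{i=1}^Nw_i\,x^{i\star}(z).
$$

An *equilibrium* is a fixed point of $\mathcal A$, and an *$\varepsilon$-equilibrium* is an $\varepsilon$-fixed point of $\mathcal A$.

**Remark 1.** Suppose that $\mathcal X^i\subseteq\mathbb B^n$ and that the costs are $G$-Lipschitz in $z$. The responses to an $\varepsilon$-equilibrium $z$ then form a $2G(\varepsilon+\max_iw_i)$-Nash equilibrium. Indeed, they are optimal against $z$, and the aggregate is within $\varepsilon$ of $z$ before a deviation of agent $i$ and within $\varepsilon+2w_i$ after it. □

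### B. Information structure

We identify the *type* of an agent with its response mapping. To allow for unknown common parameters, such as a price function, we admit several candidate sets of types. The main case is $K=1$.

**Standing Assumption 1 (Admissible types).** The coordinator knows a compact convex set $\mathcal X\subseteq\mathbb B^n$, a constant $L\ge1$, and sets $\mathcal T_1,\dots,\mathcal T_K$ of $L$-Lipschitz mappings $\mathcal X\to\mathcal X$. For some unknown index $c$, all agents have types in $\mathcal T_c$. □

The sets $\mathcal T_c$ may be infinite. In [1], the types are the responses generated by one cost and all admissible convex constraints. The coordinator does not know $N$, the weights, or which types are present. The possible aggregation mappings are thus the elements of $\bigcup_c\operatorname{conv}\mathcal T_c$.

In each round, a deterministic coordinator broadcasts some $z\in\mathcal X$, chosen as a function of its past observations, and observes $\mathcal A(z)$. It *succeeds* when it broadcasts an $\varepsilon$-equilibrium.

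### C. Multiplicity of equilibria

**Definition 1 (Multiplicity).** The multiplicity $m(\eta,\rho)$ is the largest cardinality of a $\rho$-separated set of $\eta$-equilibria of a single mapping in $\bigcup_c\operatorname{conv}\mathcal T_c$. □

This count takes the worst mixture of types, admits an error $\eta$, and does not distinguish nearby points. Theorem 3 and Corollary 3 give versions that count only exact equilibria.

## IV. Counting the fixed points of the aggregation mapping

### A. A feedback law based on counting

Fix $0<\eta\le\varepsilon/2$, and put $\rho:=\varepsilon/(4L)$ and $h:=\eta/(3L)$. Let $Y\subset\mathcal X$ be a maximal set with pairwise distances at least $h$.

A *hypothesis* is a pair $(c,S)$, where $1\le c\le K$ and $S\subseteq Y$ is $\rho$-separated, possibly empty. Let $\mathcal D$ be a set of observations $(z,v)$. The hypothesis is *consistent* with $\mathcal D$ if some $\mathcal A\in\operatorname{conv}\mathcal T_c$ satisfies

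$$
\mathcal A(z)=v\quad\forall(z,v)\in\mathcal D,\qquad \|\mathcal A(y)-y\|\le\eta\quad\forall y\in S.
$$

We call such an $\mathcal A$ a *witness*, and we write $\mathcal H(\mathcal D)$ for the set of consistent hypotheses.

**Lemma 1 (Informative broadcast).** If $\mathcal H(\mathcal D)\ne\emptyset$, there is $z\in Y$ such that, for every $v\in\mathcal X$ with $\|v-z\|>\varepsilon$,

$$
|\mathcal H(\mathcal D\cup\{(z,v)\})|\le\Big(1-\frac1{2n+2}\Big)|\mathcal H(\mathcal D)|. \tag{3}
$$

□

> **Algorithm 1: Mean field control by counting.**
>
> **Initialization:** $\mathcal D\leftarrow\emptyset$.
>
> **Iteration:**
> 1. Choose $z\in Y$ as in Lemma 1.
> 2. Broadcast $z$ and observe $v=\mathcal A(z)$.
> 3. If $\|v-z\|\le\varepsilon$, stop. Otherwise add $(z,v)$ to $\mathcal D$.

The agents do exactly what they do in [1], and the coordinator need not know the multiplicity. Step 1 needs no communication, but we do not claim that it can be computed efficiently.

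### B. Main results: multiplicity and decentralized convergence

**Theorem 1 (Few equilibria imply few broadcasts).** Let Standing Assumption 1 hold, let $0<\eta\le\varepsilon/2$, and put $m:=m(\eta,\varepsilon/(4L))$. For every admissible population, Algorithm 1 succeeds within

$$
2(n+1)\Big(mn\ln\frac{8L}{\eta}+\ln K\Big)
$$

broadcasts. □

For $K=1$, $L=2$ and $\eta=\varepsilon^2$, this is $O(mn^2\log(1/\varepsilon))$. All three factors are needed simultaneously.

**Theorem 2 (Optimality).** For all $n\ge4$ and $m\ge1$ there is $\varepsilon_0>0$ with the following property. For each $\varepsilon\le\varepsilon_0$ there is a set of types satisfying Standing Assumption 1 with $K=1$, $L=2$ and $m(\varepsilon^2,\varepsilon/8)\le m$, for which every deterministic coordinator needs at least

$$
\frac{mn^2}{5000}\ln\frac1\varepsilon
$$

broadcasts on some population. □

We now return to the viewpoint of [1] and seek a condition on the costs alone. A family $\mathcal J$ of costs on $\mathbb R^n\times\mathbb R^n$ is *$\kappa$-regular*, with $\kappa\ge1$, if each $J\in\mathcal J$ is differentiable and 1-strongly convex in $x$, and $g:=\nabla_xJ$ satisfies

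$$
\|g(0,0)\|\le\kappa,\qquad \|g(x,z)-g(x',z')\|\le\kappa\big(\|x-x'\|+\|z-z'\|\big).
$$

**Definition 2 (Bistability).** An equilibrium is *strict* if $\mathcal A$ is constant near it. A family $\mathcal J$ is *bistable* if some population with costs in $\mathcal J$ and compact convex constraint sets in $\mathbb R^n$ has two distinct strict equilibria. □

Strict equilibria are isolated and locally stable. Hence $\mathcal J$ is not bistable if the equilibrium is always unique, or if the equilibrium set is always connected.

**Theorem 3 (Bistability or fast coordination).** Let $\mathcal J$ be $\kappa$-regular and not bistable. A deterministic coordinator that knows $\mathcal J$ succeeds within

$$
8n(n+1)\ln\frac{32\kappa}{\varepsilon}
$$

broadcasts, for every population with costs in $\mathcal J$ and compact convex constraint sets in $\mathbb B^n$. □

Theorem 3 assumes no quantitative margin of uniqueness. By Proposition 1, it applies to the costs (1).

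### C. Discussion on query bounds for fixed points

The closest results concern contractions. Chen, Li and Yannakakis [12] showed that polynomially many queries suffice in the $\ell_\infty$ norm. Haslebacher, Lill, Schnider and Weber [13] obtained $O(n^2(\log\frac1\varepsilon+\log\frac1{1-\lambda}))$ queries for $\lambda$-contractions in every $\ell_p$ norm. Polynomial-time algorithms are now known for some norms [14]. Both [12] and [13] discard candidate points using the geometry of the norm, and find a good query through Brouwer's theorem. We borrow this use of Brouwer's theorem.

Theorem 1 uses no such geometry, and it allows unstable and multiple equilibria. It counts *sets of points that can be equilibria together*. This potential is analogous to the number of shattered sets, used in learning theory by Alon, Hanneke, Holzman and Moran [15]. There is no conflict with [9], [10], whose hard instances are not closed under averaging.

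The proof of Theorem 2 draws on hidden paths [9], resisting oracles [16] and reversible erasure [17]. Its additional difficulty is to control the equilibria of every mixture of the hard instances.

## V. Deterministic mean field control applications

### A. Quadratic costs

Consider the cost of [1], $J(x,z)=x^\top Qx+(x-z)^\top\Delta(x-z)+2(Cz+c)^\top x$, with $Q,\Delta\succcurlyeq0$ and $Q+\Delta\succ0$. After scaling, it is $\kappa$-regular for some $\kappa$. Each convergence condition of [1, Corollary 1] implies $u^\top(Q+C)u\ge0$ for all $u$. For $\bar u=\sum_iw_iu^i$, we then have

$$
\sum_iw_i\,(u^i)^\top\big((Q+\Delta)u^i+(C-\Delta)\bar u\big)\ge\bar u^\top(Q+C)\bar u\ge0.
$$

The equilibrium profiles therefore solve a monotone variational inequality, so they and their averages form convex sets. Thus all cases treated in [1] satisfy the hypothesis of Theorem 3.

### B. Networks without positive feedback

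Suppose that only the signs of the cross effects are known. Fix a directed graph on $\{1,\dots,n\}$ with signed arcs, loops allowed. A mapping $f$ *respects* the graph if, almost everywhere, each nonzero $\partial f_i/\partial z_j$ corresponds to an arc $j\to i$ of the same sign. It is known that multiple equilibria require a cycle with positive sign product [18].

**Corollary 1.** Let $\mathcal X\subseteq\mathbb B^n$ be compact and convex, with nonempty interior. Suppose that all responses are $L$-Lipschitz self-mappings of $\mathcal X$ that respect a known graph with no positive cycle. Then $2n(n+1)\ln\big(16(2L)^{n+1}/\varepsilon\big)$ broadcasts suffice. □

### C. Herding in unknown directions

The next populations may have many equilibria.

**Corollary 2.** Let $\mathcal X\subseteq\mathbb B^n$ be compact and convex. Suppose that every response is an $L$-Lipschitz self-mapping of $\mathcal X$ of the form $f_0+f_1$. Here $-f_0$ is monotone, and $f_1$ takes values in the unit ball of an $r$-dimensional subspace that is common to all agents but unknown to the coordinator. Then $4n(n+1)(17L/\varepsilon)^r\ln(256L^2/\varepsilon)$ broadcasts suffice. □

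### D. Semialgebraic populations

**Corollary 3.** Let Standing Assumption 1 hold with $K=1$ and $\mathcal T_1=\{f(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ and $\mathcal X$ are compact semialgebraic sets and $f$ is continuous and semialgebraic. If, for some $m$, every population has at most $m$ exact equilibria, then $O(\log(1/\varepsilon))$ broadcasts suffice. The constant depends on $\mathcal T_1$ but not on the population. □

## VI. Conclusion and Outlook

### Conclusion

For a known set of bounded Lipschitz types, MF control can require many broadcasts only if some mixture of the types has many approximate equilibria. Table I summarizes the bounds, none of which depends on the population size.

**Table I. Conditions and numbers of broadcasts.**

| Condition | Broadcasts | Result |
|---|---|---|
| Multiplicity $m$ at tolerance $\eta$, with $K=1$ | $O(mn^2\log(L/\eta))$ | Theorem 1 |
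| Deterministic worst case, $L=2$, $\eta=\varepsilon^2$, $n\ge4$, small $\varepsilon$ | $\Theta(mn^2\log(1/\varepsilon))$ | Theorems 1, 2 |
| $\kappa$-regular costs, not bistable | $O(n^2\log(\kappa/\varepsilon))$ | Theorem 3 |

### Outlook on extensions

We do not know whether Theorem 1 holds with a count of exact equilibria for arbitrary Lipschitz types, whether randomization improves it, or whether the factor $n^2$ is needed in Theorem 3. For practical use, the main question is for which families of costs an informative broadcast can also be computed efficiently.

## Appendix

### A. Mathematical tools

Let $x$ and $x+u$ be the responses of one agent to $z$ and $z'$, and let $g=\nabla_xJ$. First-order optimality gives

$$
\langle g(x,z),u\rangle\ge0\ge\langle g(x+u,z'),u\rangle. \tag{4}
$$

For a $\kappa$-regular cost, (4) and strong convexity give $\|u\|\le\kappa\|z'-z\|$.

We also use the volume bound: the unit ball of a $d$-dimensional normed space contains at most $(1+2/h)^d$ points with pairwise distances at least $h$.

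The next lemma is needed only for Theorem 2. For $k\ge1$, put $p:=\lfloor(k+3)/2\rfloor$ and $B:=16^p$. A *digit* is an element $b\in\{0,\dots,B-1\}$, and

$$
y_b:=\big(b/B,(b/B)^2,\dots,(b/B)^k\big).
$$

Given $\gamma<1$, a *puzzle for $b$* is a $\gamma$-Lipschitz mapping $\pi:[0,1]^k\to[0,1]^k$ with $\pi(y_b)=y_b$.

**Lemma 2 (Hiding one digit).** There is $\gamma<1$, depending only on $k$, for which the following holds. A questioner makes $p^2$ adaptive queries in $[0,1]^k$ and may veto one digit with each query. An adversary can answer so that, at the end, at least two digits are not vetoed and each has a puzzle that agrees with all the answers. □

*Proof.* Split any set $D$ of digits into consecutive blocks $D_1,\dots,D_p$, each of size at most $|D|/p+1$. Separate the corresponding values $b/B$ by numbers $s_1<\dots<s_{p-1}$, none of the form $b/B$. Define the polynomials

$$
r_i(s):=\frac{\prod_{j=1}^{p-1}(s-s_j)^2}{s-s_i}\quad(1\le i<p),\qquad r_0:=r_p:=0.
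$$

The differences $r_{i-1}-r_i$ have degree at most $2p-3\le k$ and sum to zero. The $i$-th is negative at $b/B$ for every $b\in D\setminus D_i$.

Replace each power $s^j$ by the coordinate $x_j$, add a small positive constant, and rescale. This gives affine 1-Lipschitz functions $\phi_{D,i}$, bounded by 1 in absolute value on the cube, such that

$$
\max_i\phi_{D,i}\ge4\nu\ \text{ everywhere},\qquad \phi_{D,i}(y_b)\le0\quad\forall b\in D\setminus D_i.
$$

There are finitely many sets $D$, so one $\nu\in(0,1/4]$ serves for all of them. Put $\mu:=\nu^{p^2+1}/k$. For convex $f$, define

$$
\Pi_f(x):=\arg\min_{y\in[0,1]^k}\Big\{f(y)+\frac\mu2\|y\|^2+\frac1{2\nu}\|y-x\|^2\Big\}.
$$

This proximal mapping is $\gamma$-Lipschitz with $\gamma:=1/(1+\nu\mu)$.

The adversary starts with all digits in $D$. At the $q$-th query $x_q$, it picks $\phi_q:=\phi_{D,i}$ with $\phi_q(x_q)\ge4\nu$, and removes $D_i$ and the vetoed digit from $D$. It answers $\Pi_{f_q}(x_q)$, where $f_q:=\max_{j\le q}\nu^j\phi_j$. Each query multiplies $|D|+2p$ by at least $1-1/p$. At the end,

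$$
|D|+2p\ge16^p(1-1/p)^{p^2}\ge4^p\ge2p+2.
$$

For a remaining digit $b$, let $f^b:=\max\{f_{p^2},\ \nu^{p^2+1}\|\cdot-y_b\|/\sqrt k\}$. Then $f^b(y_b)=0$ and $f^b(y)\ge\mu\sqrt k\,\|y-y_b\|$. So $y_b$ minimizes $f^b+\frac\mu2\|\cdot\|^2$ on the cube, and $\Pi_{f^b}$ is a puzzle for $b$.

It remains to check the answers. The function $f_q+\frac\mu2\|\cdot\|^2$ is 1-Lipschitz on the cube, so $\Pi_{f_q}(x_q)$ lies within $\nu$ of $x_q$. Within $2\nu$ of $x_q$ we have $f_q\ge2\nu^{q+1}$, while all later terms of $f^b$ are at most $\nu^{q+1}$. Thus $f^b=f_q$ there. A local minimizer of a convex function is global, so $\Pi_{f^b}(x_q)=\Pi_{f_q}(x_q)$. ∎

### B. Main proofs

#### Proof of Proposition 1

Existence follows from Brouwer's theorem. Let $d=z'-z$. For a firm of kind $j$, (4) gives

$$
u_j^2+10^6\sum_{l\ne j}u_l^2\le-9d_{j-1}u_j.
$$

Hence $u_j=-9\lambda d_{j-1}$ for some $\lambda\in[0,1]$, and the remaining components have norm at most $0.0045\|d\|$. Averaging gives

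$$
\mathcal A(z')-\mathcal A(z)=-Md+e,\qquad (Md)_j=k_jd_{j-1},\quad k_j\in[0,9],\quad \|e\|\le0.0045\|d\|.
$$

Since $(I+M)(I-M+M^2)=(1+k_1k_2k_3)I$, we have $\|(I+M)^{-1}\|\le91$. If $z$ and $z'$ are fixed points, then $\|d\|\le91\|e\|\le0.41\|d\|$, so $d=0$.

Now give the three kinds equal weights, and constrain kind $j$ to the segment $[-1,1]$ of the $j$-th axis. Near the origin, $\mathcal A(z)=-3Pz$, where $(Pz)_j=z_{j-1}$. The matrix $P$ preserves the diagonal line and its orthogonal complement. For $w$ in that complement,

$$
\langle(1-\alpha)w-3\alpha Pw,w\rangle=(1+\alpha/2)\|w\|^2.
$$

Near the origin, the distance to the diagonal therefore cannot decrease. So (2) converges to $0$ only if some iterate lies on the diagonal. Each step of (2) is piecewise affine, with determinant at least $(1-\alpha_k)^3>0$ on every piece. Preimages of null sets are thus null, and the claim follows. ∎

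#### Proof of Lemma 1

Write $\mathcal H=\mathcal H(\mathcal D)$. Suppose that each $y\in Y$ has an answer $v_y\in\mathcal X$ with $\|v_y-y\|>\varepsilon$ that violates (3).

Every point of $\mathcal X$ is at distance less than $h$ from $Y$. Normalizing the functions $\max\{0,h-\|x-y\|\}$ thus gives a continuous partition of unity $(\varphi_y)_{y\in Y}$. By Brouwer's theorem, the mapping $x\mapsto\sum_y\varphi_y(x)v_y$ has a fixed point $\bar x\in\mathcal X$. By Carathéodory's theorem, there are $y_0,\dots,y_n\in Y$, not necessarily distinct, and convex weights $\lambda_j$ with

$$
\bar x=\sum_{j=0}^n\lambda_jv_{y_j},\qquad\|y_j-\bar x\|<h.
$$

Each set $\mathcal H(\mathcal D\cup\{(y_j,v_{y_j})\})$ omits fewer than $|\mathcal H|/(2n+2)$ elements of $\mathcal H$. Their intersection $\mathcal G$ therefore has more than $|\mathcal H|/2$ elements.

Take $(c,S)\in\mathcal G$, with corresponding witnesses $\mathcal A_0,\dots,\mathcal A_n$, and merge them into $\bar{\mathcal A}:=\sum_j\lambda_j\mathcal A_j$. This mapping lies in $\operatorname{conv}\mathcal T_c$, agrees with $\mathcal D$, and has every point of $S$ as an $\eta$-equilibrium. Moreover,

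$$
\|\bar{\mathcal A}(y_0)-y_0\|\le\sum_j\lambda_j\|\mathcal A_j(y_0)-\mathcal A_j(y_j)\|+\|\bar x-y_0\|\le(2L+1)h\le\eta.
$$

For every $y\in S$,

$$
\varepsilon<\|\mathcal A_0(y_0)-y_0\|\le\eta+(1+L)\|y_0-y\|,
$$

so $\|y_0-y\|>\rho$. Hence $y_0\notin S$ and $(c,S\cup\{y_0\})\in\mathcal H$.

As $(c,S)$ ranges over $\mathcal G$, the hypotheses $(c,S)$ and $(c,S\cup\{y_0\})$ are all distinct. Thus $|\mathcal H|\ge2|\mathcal G|>|\mathcal H|$, a contradiction. ∎

#### Proof of Theorem 1

The volume bound gives $|Y|+1\le(8L/\eta)^n$. A consistent hypothesis has $|S|\le m$, so $|\mathcal H(\emptyset)|\le K(8L/\eta)^{mn}$.

The true aggregation mapping has a fixed point, and a point $y\in Y$ within $h$ of it is an $\eta$-equilibrium. For the true index $c$, the hypotheses $(c,\emptyset)$ and $(c,\{y\})$ therefore always remain consistent. After $k$ unsuccessful rounds, Lemma 1 gives

$$
2\le e^{-k/(2n+2)}K(8L/\eta)^{mn}.
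$$

Since $(2n+2)\ln2>1$, the number $k+1$ is at most the stated bound. ∎

#### Proof of Theorem 2

Let $k:=\lfloor(n-1)/3\rfloor$ and $R:=\lfloor(m+3)/2\rfloor$, and take $p,B,\gamma$ from Lemma 2. For a large integer $r$, put

$$
\ell:=kr,\qquad\delta:=\tfrac14(2B)^{-r},\qquad\tau:=\delta^2.
$$

Constants in $O(\cdot)$ depend only on $n$ and $m$. In particular, $\ell=O(\log(1/\delta))$.

A signal will consist of a clock $t$, a workspace $x\in[0,1]^k$, and a memory $u\in[0,1]^{2k}$ made of two banks of dimension $k$. A type hides $R$ words of $\ell$ digits, which must be recovered one digit at a time.

*Step 1: labels and gates.* Encode a word of at most $\ell$ digits by a box in one bank. The empty word has the box $[0,1]^k$. Appending $b$ in position $j$ replaces the side $[a,a+\lambda]$ in coordinate $\lceil j/r\rceil$ by

$$
[\,a+\lambda b/B,\ a+\lambda(b+\tfrac12)/B\,].
$$

Boxes of distinct words of equal length are at least $4\delta$ apart.

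A *label* $v$ is a pair of words, one for each bank. Let $\mathcal C_v$ be the product of their boxes, and let $o_v$ be its lowest corner. The *gate* of $v$ is

$$
g_v(u):=\min\{1,\max\{0,\,2-\operatorname{dist}(u,\mathcal C_v)/\delta\}\}.
$$

It equals 1 within distance $\delta$ of $\mathcal C_v$. Among labels with given word lengths, at most one gate is positive at any $u$.

Suppose that $v^+$ arises from $v$ by appending $b$ in a given bank. Then $g_{v^+}\le g_v$. Define $\Gamma_v(x)\in\mathcal C_v$ by adding $\lambda x_1$ to the affected coordinate of $o_v$. This mapping is 1-Lipschitz, does not depend on $b$, and satisfies $\Gamma_v(y_b)=o_{v^+}$.

*Step 2: the types.* A type is specified by words $a^1,\dots,a^R$ of length $\ell$, together with a puzzle for each of their digits. The word $a^e$ uses bank $e\bmod2$. Starting from empty banks, follow the schedule

$$
\text{write }a^1,\ \text{write }a^2,\ \text{erase }a^1,\ \text{write }a^3,\ \text{erase }a^2,\ \dots,\ \text{write }a^R.
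$$

Each *move* appends one digit or deletes the last one. This gives labels $v_0,\dots,v_P$, with $P=(2R-2)\ell$. The moves form $2R-3\le m$ maximal *runs* of writing or of erasing, each with at most $2\ell$ moves.

Every move links a short label $v$ and a long label $v^+$, whose extra digit has a puzzle $\pi$. Associate five frames with it:

| Frame | $G(u)$ | $H(x,u)$ |
|---|---|---|
| 0 | $g_v(u)$ | $g_v(u)\,(0,\ o_v)$ |
| 1 | $g_v(u)$ | $g_v(u)\,(\pi(x),\ \Gamma_v(x))$ |
| 2 | $g_{v^+}(u)$ | $g_v(u)\,(\pi(x),\ \Gamma_v(x))$ |
| 3 | $g_{v^+}(u)$ | $g_{v^+}(u)\,(\pi(x),\ o_{v^+})$ |
| 4 | $g_{v^+}(u)$ | $g_{v^+}(u)\,(0,\ o_{v^+})$ |

Place the frames of move $j$ at the times $4j-4,\dots,4j$, in this order for writing and in reverse order for erasing. Adjacent moves agree at their common time. Linear interpolation defines $G_t$ and $H_t$ for $t\in[0,T]$, where $T:=4P$.

Let $\theta(t)$ be affine on each run. It equals $1-2\tau$ at the end with the shortest label and $1-\tau$ at the end with the longest label, except that $\theta(T)=1$. Its slope has magnitude between $\tau/(8\ell)$ and 1. Define

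$$
F(t,x,u):=\big(t+G_t(u)-\theta(t),\ H_t(x,u)\big).
$$

We have $G_t\ge1-t$ on $[0,1]$ and $1-\theta(t)\le T-t$ everywhere. So $F$ maps $Z:=[0,T]\times[0,1]^{3k}$ into itself. It is $O(1/\delta)$-Lipschitz.

*Step 3: approximate fixed points of a mixture lie near a curve.* Regard a mixture of types as a probability distribution, with mean mapping $\mathbb EF$. Let $\hat v_j$ be a most likely value of $v_j$, and let $q_j$ be its probability. Call the index $j$ *dominant* if $q_j\ge1-3\tau$. Within a run, longer labels determine shorter ones. Hence $q_j$ does not increase with the length, and dominance passes to shorter labels, whose most likely values are the truncations.

In each frame of $H$, replace the factor $g_{v_j}(u)$ by the indicator of $\{v_j=\hat v_j\}$. Averaging and interpolating gives a mapping $\hat H_t(x)$ that does not depend on $u$. Its workspace component is a $\gamma$-contraction, and it is $O(1)$-Lipschitz in $(t,x)$. The equation $(x,u)=\hat H_t(x)$ thus has a unique solution $\zeta(t)$, which is $O(1)$-Lipschitz in $t$.

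Let $(t,x,u)$ be a $\xi$-fixed point of $\mathbb EF$, with $\xi\le\tau$. We claim that

$$
(x,u)=\zeta(t)+O(\xi). \tag{5}
$$

The time $t$ lies between two consecutive frames of some move, and the clock equation gives $\mathbb EG_t(u)\ge1-3\tau$. By the table, each gate occurring in $H$ in these two frames is at least $G_t$. Only one value of its label can have a positive gate at $u$. So its index $j$ is dominant, that value is $\hat v_j$, and $q_jg_{\hat v_j}(u)\ge1-3\tau$. There are three cases.

- Between frames 0 and 2, the memory equation puts $u$ within $O(\tau)$ of the convex set $\mathcal C_{\hat v}$.
- Between frames 3 and 4, it puts $u$ within $O(\tau)$ of $o_{\hat v^+}$.
- Between frames 2 and 3, let $b$ be the extra digit of $\hat v^+$. With $t$ and $u$ held fixed, the workspace component of $\mathbb EH_t$ is a $\gamma$-contraction. Puzzles for $b$ carry weight at least $1-3\tau$ in it, so it moves $y_b$ by $O(\tau)$. Hence $x=y_b+O(\tau)$, and then $u=o_{\hat v^+}+O(\tau)$.

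Since $\tau=\delta^2$, for small $\delta$ each of these gates $g_{\hat v_j}$ equals exactly 1 at $u$. Therefore $\mathbb EH_t(x,u)=\hat H_t(x)$, and contractivity gives (5).

*Step 4: one cluster per run.* For a given move, let $q$ and $q^+$ be the probabilities of its most likely short and long labels. Between frames 1 and 2 the curve $\zeta$ is constant. Let $u^\circ$ be its memory component there, and put $\beta:=\mathbb Eg_{v^+}(u^\circ)$. Then $\beta\le q^+\le q$. If the long index is dominant, the argument of the third case, applied to $\hat H_t$, gives $u^\circ=o_{\hat v^+}+O(\tau)$. In that case $\beta=q^+$.

Define $\psi(t)$ by interpolating the values $q,q,\beta,q^+,q^+$ at frames $0,\dots,4$. By Step 3, at a $\xi$-fixed point we have $\mathbb EG_t(u)=\psi(t)$, except for an error $O(\xi/\delta)$ between frames 1 and 2. Hence

$$
\theta(t)=\psi(t)+O(\xi/\delta). \tag{6}
$$

Take two $\xi$-fixed points whose clocks $t,t'$ lie in one run, and traverse the run from short to long labels. The function $\psi$ can increase only between frames 2 and 3 of a move whose long index is not dominant. By Step 3, no $\xi$-fixed point of this run lies beyond frame 2 of such a move. So $\psi$ is nonincreasing between the two points, while $\theta$ increases with slope at least $\tau/(8\ell)$.

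By (6), $|t-t'|=O(\xi\ell\delta^{-3})$. Together with (5), this gives, for small $\delta$,

$$
\text{any two }\xi\text{-fixed points in one run are within }\xi\delta^{-4}\text{ of each other.} \tag{7}
$$

For a single type, $\psi\equiv1$, while $1-\theta(t)\ge\tau/(8\ell)$ for $t\le T-1$. By (6), every $\delta^4$-fixed point of a single type has $t>T-1$, and hence

$$
g_{v_P}(u)>0. \tag{8}
$$

*Step 5: the adversary.* The adversary builds a single type. It fixes the $R\ell$ digits and their puzzles in the order of writing, spending $p^2$ queries on each. Suppose that it is working on digit $j$ of $a^e$, whose writing produces the label $v_i$. On a query $(t,x,u)$, it acts as follows.

1. It passes $x$ to the adversary of Lemma 2. It vetoes the digit, if there is one, that would put the box of the extended prefix at distance less than $2\delta$ from the relevant bank of $u$.
2. For each $e'>e$, it adds to a blacklist for $a^{e'}$ the complete word, if there is one, whose box is at distance less than $2\delta$ from the relevant bank of $u$.
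3. It evaluates $F$ using the data already fixed, the answer from Lemma 2 in place of the current puzzle, and the value 0 for the gates of $v_i,\dots,v_P$.

After $p^2$ queries, two digits survive. The adversary picks one for which the extended prefix has the fewest blacklisted completions, and fixes a consistent puzzle.

When work on a word starts, its blacklist has at most $R\ell p^2<2^\ell$ entries, for large $r$. The blacklist does not grow afterwards, and each digit at least halves the number of entries extending the prefix. So the final word is not blacklisted.

Each of $v_i,\dots,v_P$ contains either the first $j$ digits of $a^e$ or a complete later word. The vetoes and blacklists ensure that their gates do vanish at the query. All answers therefore agree with the final type. By (8), none of the $R\ell p^2$ queries is a $\delta^4$-fixed point.

*Step 6: normalization.* Let $r$ be the largest integer with $\delta^7\ge\varepsilon$. It is large when $\varepsilon$ is small. Put $\mathcal X:=\delta Z$, padded with zero coordinates, so that $\mathcal X\subset\mathbb B^n$. Replace each $F$ by

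$$
f(\delta z):=\delta\big(z+\delta^2(F(z)-z)\big).
$$

This is a 2-Lipschitz self-mapping of $\mathcal X$. It is the response of an agent with constraint set $\mathcal X$ and cost $\|x-f(z)\|^2$. The replacement commutes with mixing, multiplies distances by $\delta$, and multiplies residuals by $\delta^3$.

Apply (7) with $\xi=\varepsilon^2\delta^{-3}$. The $\varepsilon^2$-equilibria of any mixture then lie in at most $m$ sets of diameter at most $\varepsilon^2\delta^{-6}\le\varepsilon/8$. Hence $m(\varepsilon^2,\varepsilon/8)\le m$.

An $\varepsilon$-equilibrium of $f$ corresponds to a $\delta^4$-fixed point of $F$, so Step 5 forces more than $Rkrp^2$ broadcasts. For small $\varepsilon$,

$$
r\ge\frac{\ln(1/\varepsilon)}{8\ln(2B)}\ge\frac{\ln(1/\varepsilon)}{32p}.
$$

Using $R\ge m/2$, $p\ge k/2$ and $k\ge n/6$, we obtain $Rkrp^2\ge mn^2\ln(1/\varepsilon)/4608$. ∎

#### Proof of Theorem 3

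Put $\delta:=\varepsilon/8$ and $s:=1-2\delta\ge1/2$. We show that the damped mappings $s^2\mathcal A$ have multiplicity one at a polynomially small tolerance.

*Step 1: changing one constraint set.* Fix $z,z'\in\mathbb B^n$ and an agent with responses $x,x+u\in\mathbb B^n$ to these signals. Let $\|e\|\le\delta\|u\|^2/(13\kappa)$. Keep the agent's cost, and replace its constraint set by the segment with endpoints

$$
a:=x+\delta u,\qquad a':=x+(1-\delta)u+e.
$$

We claim that its new response is $a$ for all signals near $z$, and $a'$ for all signals near $z'$.

This is clear if $u=0$. Otherwise, (4) and strong convexity give

$$
\langle g(a,z),u\rangle\ge\delta\|u\|^2,\qquad\langle g(a'-e,z'),u\rangle\le-\delta\|u\|^2.
$$

We have $\|g\|\le3\kappa$ on $\mathbb B^n\times\mathbb B^n$, and $a'-a=su+e$ has norm at most 3. Therefore

$$
\langle g(a,z),a'-a\rangle\ge\tfrac\delta2\|u\|^2-3\kappa\|e\|>0,
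$$

$$
\langle g(a',z'),a'-a\rangle\le-\tfrac\delta2\|u\|^2+6\kappa\|e\|<0.
$$

These strict inequalities persist for nearby signals, which proves the claim.

*Step 2: a margin of uniqueness.* Consider a population with constraint sets in $\mathbb B^n$, and distinct $z,z'\in\mathbb B^n$. Let $u^i$ be the change in the response of agent $i$, and put

$$
\bar u:=\sum_iw_iu^i,\qquad e:=(z'-z-s^2\bar u)/s.
$$

We claim that

$$
\|e\|>\delta\|\bar u\|^2/(13\kappa). \tag{9}
$$

Suppose not. Then $\bar u\ne0$, since $z\ne z'$. Define $e^i:=\|u^i\|^2e/\sum_jw_j\|u^j\|^2$. We have $\sum_iw_ie^i=e$, and Jensen's inequality gives $\|e^i\|\le\delta\|u^i\|^2/(13\kappa)$.

Apply Step 1 to each agent with the vector $e^i$, and change its weight to $sw_i$. Add one agent of weight $1-s$ whose constraint set is a single point of $\mathbb R^n$. The new aggregation mapping $\tilde{\mathcal A}$ is constant near $z$ and near $z'$, and

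$$
\tilde{\mathcal A}(z')-\tilde{\mathcal A}(z)=s(s\bar u+e)=z'-z.
$$

Choose the single point so that $\tilde{\mathcal A}(z)=z$. Then $z$ and $z'$ are both strict equilibria. This contradicts the hypothesis and proves (9).

*Step 3: conclusion.* Let $\eta:=(\varepsilon/(32\kappa))^3$, and let $z\ne z'$ be $\eta$-fixed points of $s^2\mathcal A$ in $\mathbb B^n$. Then $\|z'-z-s^2\bar u\|\le2\eta$, so $\|e\|\le4\eta$. By (9),

$$
\|z'-z\|\le2\eta+\|\bar u\|\le2\eta+\sqrt{416\kappa\eta/\varepsilon}\le\frac{\varepsilon}{8\kappa}.
$$

The types $s^2x^{i\star}$ are $\kappa$-Lipschitz self-mappings of $\mathbb B^n$, and we have shown that $m(\eta,\varepsilon/(8\kappa))=1$ for them. The coordinator multiplies each observation by $s^2$ and runs Algorithm 1 with accuracy $\varepsilon/2$. By Theorem 1, it stops within

$$
2n(n+1)\ln(8\kappa/\eta)\le8n(n+1)\ln(32\kappa/\varepsilon)
$$

broadcasts. Since $1-s^2\le\varepsilon/2$, the last signal is an $\varepsilon$-equilibrium of $\mathcal A$. ∎

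#### Proof of Corollary 1

The matrices of norm at most $L$ that respect the graph form a compact convex set $\mathcal M$. Integrating the Jacobian along segments gives $\mathcal A(z')-\mathcal A(z)=M(z'-z)$ for some $M\in\mathcal M$. This holds for almost all pairs $z,z'$, and hence for all pairs by compactness.

The determinant $\det(I-M)$ is a sum over families of vertex-disjoint cycles, in which each cycle contributes minus the product of its entries as a factor. The empty family contributes 1, and all other terms are nonnegative. So $\det(I-M)\ge1$, and the least singular value of $I-M$ is at least $(2L)^{1-n}$.

Two $\eta$-equilibria are therefore within $2\eta(2L)^{n-1}$ of each other. Apply Theorem 1 with $K=m=1$ and $\eta=\varepsilon/(4(2L)^n)$. ∎

#### Proof of Corollary 2

Let $\eta:=\varepsilon/(32L)$. Take an $\eta$-net of the $n\times r$ matrices of norm at most 1, of size $K\le(3/\eta)^{nr}$. For $U$ in the net, let $\mathcal T_U$ consist of the $L$-Lipschitz self-mappings $f_0+f_1$ of $\mathcal X$ with $-f_0$ monotone and $f_1(\mathcal X)\subseteq U\mathbb B^r+\eta\mathbb B^n$. These sets are convex, and one of them contains all the agents' types.

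Take two $\eta$-equilibria $z,z'$ of a member of $\mathcal T_U$. Choose $a,a'\in\mathbb B^r$ with $Ua$ and $Ua'$ within $\eta$ of $f_1(z)$ and $f_1(z')$. Taking the inner product with $z'-z$ and using monotonicity gives

$$
\|z'-z\|\le\|a'-a\|+4\eta.
$$

Thus an $8\eta$-separated set of $\eta$-equilibria yields a $4\eta$-separated subset of $\mathbb B^r$ of the same size. The volume bound gives $m\le(17L/\varepsilon)^r$, and Theorem 1 applies. ∎

#### Proof of Corollary 3

By Carathéodory's theorem, the values of any aggregation mapping at $m+1$ points $z_0,\dots,z_m$ are reproduced by a mixture of $n(m+1)+1$ types. The parameters and weights of such mixtures, together with the points, range over a compact semialgebraic set. On this set, define the continuous semialgebraic functions

$$
\phi:=\max_j\|\mathcal A(z_j)-z_j\|,\qquad\chi:=\min_{j\ne l}\|z_j-z_l\|.
$$

By hypothesis, $\phi=0$ implies $\chi=0$. For continuous semialgebraic functions on a compact semialgebraic set, this implication yields $\chi^a\le C\phi$ for some $a,C>0$, by the Łojasiewicz inequality [19, Corollary 2.6.7].

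Hence $m(\eta,\rho)\le m$ whenever $\eta\le\rho^a/C$. Apply Theorem 1 with $\rho=\varepsilon/(4L)$ and $\eta=\min\{\varepsilon/2,\rho^a/C\}$. ∎
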